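# Ground-State Sets of Hopfield Type Networks and Facets of the Cut Polytope Both Number exp Θ(n² ln n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the sets of configurations that can be prescribed as the set of ground states of a symmetric network of $n$ spins. The logarithm of their number lies between $(\frac12-o(1))n^2\ln n$ and $(\frac34+o(1))n^2\ln n$. The lower bound persists if the network is required to have no other fixed points. It also persists, for a different family of networks, if the set is required to determine the connections up to a common factor. The sets of this second kind are the facets of the cut polytope, so the number of these facets is superexponential in the dimension. The results are interpreted for neural networks, the Ising model and Bell inequalities.

## I. INTRODUCTION

Consider the maximization problem

$$F(\vec\sigma)=\sum_{i\ne j}J_{ij}\sigma_i\sigma_j\to\max,\qquad \sigma_i=\pm1,\quad J_{ij}=J_{ji},\quad i,j=1,\dots,n.\tag{1}$$

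Its solutions are the *ground states*, and their set is denoted by $Z(\mathbf J)$. A configuration is a *fixed point* of the network with connection matrix $\mathbf J$ if no flip of one spin increases $F$. It is *strict* if every such flip decreases $F$.

Litinskii [1] solved (1) for a matrix built from distorted copies of one standard vector. In his basic model the ground states form a class of configurations equidistant from the standard, and there are no other fixed points. He proposed to obtain a preassigned set of fixed points by rotating the memorized patterns, and he left open how far this method reaches ([1], Note 1).

Each of his classes, rotated or not, is the intersection of the cube with a proper affine subspace. Such a set is determined by at most $n$ of its points, so there are at most $2^{n^2}$ classes. We ask how many sets become available when the matrix is arbitrary.

We call a network *trap-free* if all its fixed points are strict and are ground states. We call a set $Z(\mathbf J)\neq\{\pm1\}^n$ *rigid* if it determines the connections $J_{ij}$, $i\ne j$, up to a positive factor. Let

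- $N(n)$ be the number of different sets $Z(\mathbf J)$;
- $N_{\rm tf}(n)$ be the number of those given by trap-free networks;
- $N_{\rm rig}(n)$ be the number of rigid ones.

We prove that each of these three numbers, written as $N_*$, satisfies

$$\tfrac12n^2\ln n-O(n^2\ln\ln n)\ \le\ \ln N_*(n)\ \le\ \tfrac34n^2\ln n+O(n^2).\tag{2}$$

The order of $\ln N_*$ is thus determined. The constant is not.

The problem has a geometric form. The convex hull of the points $(\sigma_i\sigma_j)_{i<j}$ is the *cut polytope*, of dimension $d=\binom n2$ [2]. The sets $Z(\mathbf J)$ correspond to its nonempty faces, and the rigid sets to its facets. By (2), it has between $d^{(1/2-o(1))d}$ and $d^{(3/4+o(1))d}$ facets.

Section II gives the constructions and the theorems, and Section III their interpretation. The proofs are in the Appendix.

Earlier work on the facets of the cut polytope is surveyed in [2, 3]. A 0/1-polytope of dimension $d$ has $O((d-2)!)$ facets [4]. Bárány and Pór [5] showed by a random construction that superexponentially many facets can occur, and Castillo and Ferroni [6] recently reached $d!\,e^{-O(\ln^2d)}$. These lower bounds concern polytopes chosen for the purpose. For the cut polytope itself we know of no earlier lower bound that is superexponential in $d$.

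Several of our ingredients are known. The minimizers of a concave function of cardinality plus a suitable linear function form a chain of nested sets. This is a case of the greedy description of submodular functions by Edmonds and Lovász [7, 8]. Imposing constraints by quadratic penalties is standard. The upper bound is a variant of the volume argument for 0/1-polytopes [3, 4], combined with the known order of the volume of the set of correlation matrices (see [9]). The new steps are to make almost every connection carry almost $\ln n$ units of information, and to keep this information when traps are forbidden or when a face is enlarged to a facet.

**Notations.** We use the Boolean variables $v_i=(1-\sigma_i\sigma_n)/2$, $i<n$. The functions ${\rm const}-F$ are then exactly the polynomials of degree at most two in $v\in\{0,1\}^{n-1}$. We call them *quadratics*, reduce them by $v_i^2=v_i$, and minimize them. A vector $v$ stands for the pair $\pm\vec\sigma$. Flipping $\sigma_i$, $i<n$, changes $v_i$ only, while flipping $\sigma_n$ changes all the $v_i$.

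The variables will be divided into groups $x,y,z,s$, and $|x|$ is the number of ones in $x$. The group $x$ consists of $K$ blocks $B_1,\dots,B_K$ of $b$ variables each, and $a_k=\sum_{j\in B_k}x_j$. The sum of the variables that belong to no group is denoted by $U$.

## II. MATHEMATICAL RESULTS

### A. Basic Model

Let $K\ge3$ and $b=LR$, where $L$ and $R$ are positive integers. For every $k<l$ and every $i\in B_k$, choose a labelling $g_i$ of the block $B_l$ that takes each of the values $1,\dots,R$ exactly $L$ times. The collection $g$ of these labellings is the information to be stored. Put

$$S_{i,l,r}=\{j\in B_l:\ g_i(j)\le r\},\qquad |S_{i,l,r}|=Lr.$$

Introduce one control variable $z_c$ for each triple $c=(k,l,r)$ with $k<l$ and $1\le r\le R$. The preassigned set $Z_g$ consists of the following states:

- exactly one control, $c=(k,l,r)$, equals one;
- the ones of $x$ form the set $\{i\}\cup S_{i,l,r}$ for some $i\in B_k$;
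- $U=0$.

With the weights $w_k=(4Rb+1)^{K-k}$, define

$$E_0(x)=\sum_k w_ka_k^2+4\sum_{k<l}w_l\sum_{i\in B_k}\sum_{j\in B_l}g_i(j)\,x_ix_j,\tag{3}$$

$$f_c(x)=w_k(1-2a_k)+w_l\big[L^2r^2+2Lr^2-(2Lr+4r+2)a_l\big],\qquad c=(k,l,r),\tag{4}$$

$$E_g=E_0(x)+\sum_cz_cf_c(x)+A(|z|-1)^2+U,\qquad A=1+\max_{c,x}|f_c(x)|.\tag{5}$$

Inside one block all the connections are equal and antiferromagnetic, as in the case $p=n$ of [1] at large distortion. The labels enter only the connections between different blocks.

**Theorem 1.** *Let $n\ge Kb+\binom K2R+1$. The network (5) is trap-free, and its set of fixed points is exactly $Z_g$. Different $g$ give different sets. Hence*

$$N_{\rm tf}(n)\ge\left(\frac{b!}{(L!)^R}\right)^{b\binom K2}\ge\left(\frac Re\right)^{b^2\binom K2}.\tag{6}$$

*In particular, $\ln N_{\rm tf}(n)\ge\frac12n^2\ln n-O(n^2\ln\ln n)$.*

**Note 1.** Fix $K$, and take $L=K^2$ and $R$ as large as possible. After multiplication by a constant, the connections are integers bounded by a polynomial in $n$. The logarithm of the number of sets obtained is at least

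$$\left(\frac{K(K-1)}{2(K+1)^2}-o(1)\right)n^2\ln n.$$

Every flip that increases $F$ increases it by at least one. So in these networks such flips, made in any order and from any initial state, reach $Z_g$ in polynomially many steps.

### B. Modification of the Basic Model: Rigid Sets

A large number of faces does not imply a large number of facets, because the facets containing a face may each forget most of the stored information. We now add states that prevent this.

Let $K\ge2$ and $b\ge3$. Number the variables of each block by the *positions* $1,\dots,b$, and let $t(j)$ be the position of $j$. Besides $x$ we use the variables

$$s_1,\dots,s_b,\qquad y_1,\dots,y_{b+2},\qquad z_0,\qquad z_{kl}\ \ (1\le k<l\le K).$$

The group $z$ consists of $z_0$ and all the $z_{kl}$. We distinguish two kinds of states. In both, $|z|=1$ and $U=0$.

*Working states.* Choose $k<l$ and $i\in B_k$, and let $i'$ be the element of $B_l$ with the same position as $i$. The *branch* $(i,l)$ consists of the states in which

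- $z_{kl}=1$, and the only one of $s$ is $s_{t(i)}$;
- the ones of $x$ form a set $\{i\}\cup S$ with $i'\in S\subseteq B_l$;
- $y$ is any vector with $|y|=|S|+1$.

The working states are the states of all the branches.

*Calibrating states.* These are the states in which

$$z_0=1,\qquad s=0,\qquad a_1=0,\qquad y_2=\dots=y_{b+2}=0,\qquad |x|=1+y_1.$$

For every branch $(i,l)$ choose a bijection $\pi_i:B_l\to\{0,\dots,b-1\}$ with $\pi_i(i')=0$. Let $\pi$ be the collection of these bijections, and put

$$G_\pi=\sum_{k<l}\sum_{i\in B_k}\sum_{j\in B_l}\pi_i(j)\,x_ix_j-\sum_k\binom{a_k}2+z_0(|x|-1).\tag{7}$$

On the branch $(i,l)$,

$$G_\pi=\sum_{j\in S}\pi_i(j)-\binom{|S|}2\ \ge0.\tag{8}$$

Equality holds exactly when $S$ is an *initial segment*, that is, when $\pi_i(S)=\{0,\dots,|S|-1\}$.

On a calibrating state, $G_\pi=0$ if $x$ has a single one or has two ones in the same block. If the two ones are in different blocks, then $G_\pi>0$.

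Let $Z_\pi$ be the set of the working and calibrating states at which $G_\pi=0$.

**Theorem 2.** *Let $n\ge(K+2)b+\binom K2+4$. For every $\pi$ there is a rigid set whose working states are exactly those of $Z_\pi$. Hence the number of facets of the cut polytope satisfies*

$$N_{\rm rig}(n)\ge\big((b-1)!\big)^{b\binom K2}.\tag{9}$$

*In particular, $\ln N_{\rm rig}(n)\ge\frac12n^2\ln n-O(n^2\ln\ln n)$.*

**Note 2.** The facet is specified explicitly only on the working states. We do not claim that its network is trap-free.

### C. The Upper Bound

**Theorem 3.** $\ \ln N(n)\le\frac34n^2\ln n+O(n^2)$.

Since $N_{\rm tf}\le N$ and $N_{\rm rig}\le N$, Theorems 1–3 give (2).

## III. DISCUSSION AND INTERPRETATIONS

### A. Neural networks

$1^\circ.$ The classes of [1] hold at most $n^2$ bits of information, a bounded amount per connection. Theorem 1 keeps the main feature of the basic model of [1], that the network has no fixed points besides the ground states. It raises the amount to $(1-o(1))\log_2n$ bits per connection. By Theorem 3, no way of prescribing ground states can exceed $(\frac32+o(1))\log_2n$.

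In particular, the classes of [1] make up a vanishing fraction of the sets that trap-free networks realize. The same is true of any method that spends a bounded number of bits on each connection.

$2^\circ.$ The stored information is read from the fixed points themselves. The label $g_i(j)$ is the least $r$ for which some fixed point with the control $(k,l,r)$ has $x_i=x_j=1$. The sets $Z_g$ have a special structure. We make no claim about arbitrary or random patterns, or about radii of attraction.

### B. The Ising model

The space of connection matrices is divided into cones on which the set of ground states is constant. This is the zero-temperature phase diagram of the general Ising model on $n$ spins. It has only $2^{n-1}$ phases, one for each pair $\pm\vec\sigma$.

By (2), the phases coexist in $\exp\Theta(n^2\ln n)$ different combinations. The rays of the diagram, along which no further phase can be added without making $\mathbf J$ zero, also number $\exp\Theta(n^2\ln n)$. Permutations of the spins and gauge transformations identify at most $2^nn!$ cones with one another, so (2) also holds for inequivalent cones.

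It remains open whether $\ln N(n)/(n^2\ln n)$ has a limit, and where in $[\frac12,\frac34]$ that limit would lie.

### C. Bell inequalities

Let two parties have $m$ measurements each, with outcomes $\pm1$. The local correlations form the polytope

$$\mathcal B_m={\rm conv}\{(\alpha_i,\ \beta_j,\ \alpha_i\beta_j)_{i,j\le m}:\ \alpha,\beta\in\{\pm1\}^m\}.$$

Its facets are the tight Bell inequalities. Its relation to cut polytopes is classical [2, 10].

**Corollary.** *The logarithm of the number of facets of $\mathcal B_m$ lies between $(\frac12-o(1))m^2\ln m$ and $(2+o(1))m^2\ln m$.*

Indeed, the face $\sum_i\alpha_i\beta_i=m$ is given by $\alpha=\beta$, so it is affinely isomorphic to the cut polytope on $m+1$ spins. Every facet of a face is the intersection of that face with a facet of the whole polytope. Thus $\mathcal B_m$ has at least $N_{\rm rig}(m+1)$ facets.

For the upper bound put $d'=m^2+2m$. By step $1^\circ$ of the proof of Theorem 3, a face is determined by a sum of $d'+1$ of its vertices. There are at most $(d'+2)^{d'}$ such sums.

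## IV. APPENDIX

### A. The proof of Theorem 1

$1^\circ.$ We show that at any state outside $Z_g$ the value of $E_g$ can be strictly lowered by changing one Boolean variable. In each case below we assume that the preceding cases do not apply.

A). If $U>0$, switch off a variable counted in $U$.

B). If $|z|\neq1$, change one control so that $|z|$ moves towards 1. The term $A(|z|-1)^2$ falls by at least $A$, and the rest changes by at most $\max|f_c|<A$.

From now on the only active control is $c=(k,l,r)$, and $E_g=E_0+f_c$.

C). If $x$ has a one outside $B_k\cup B_l$, switch it off. This does not change $f_c$. It strictly lowers $E_0$, since all the coefficients in (3) are positive.

From now on $x$ vanishes outside $B_k\cup B_l$, and (3), (4) give

$$E_g=w_k(a_k-1)^2+w_l\Big[(a_l-Lr)^2+2Lr^2+\sum_{j\in B_l}x_j\Big(4\sum_{i\in B_k}g_i(j)x_i-4r-2\Big)\Big].\tag{10}$$

D). If $a_k\ge2$, switch off a variable of $B_k$. The first term of (10) falls, and the second does not grow. If $a_k=0$, switch on a variable of $B_k$. The first term falls by $w_k$, and the second grows by at most $4Rb\,w_l<w_k$.

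E). Now $B_k$ has a single one, $x_i$. The coefficient $4g_i(j)-4r-2$ of $x_j$ in the last sum of (10) is at most $-2$ for $j\in S_{i,l,r}$, and at least $2$ for the other $j$. Since the state is not in $Z_g$, the ones of $B_l$ do not form the set $S_{i,l,r}$.

If $a_l\le Lr$, some $j\in S_{i,l,r}$ has $x_j=0$. Switching it on raises $(a_l-Lr)^2$ by at most 1 and lowers the sum by at least 2.

If $a_l>Lr$, some $j\in B_l\setminus S_{i,l,r}$ has $x_j=1$. Switching it off lowers both the square and the sum.

$2^\circ.$ At a state of $Z_g$ both squares in (10) vanish, and the sum equals

$$L\sum_{t=1}^r(4t-4r-2)=-2Lr^2.$$

So $E_g=0$ throughout $Z_g$. By $1^\circ$, all fixed points, and in particular all global minima, belong to $Z_g$. Therefore $Z_g$ is both the set of ground states and the set of fixed points.

Two states of $Z_g$ cannot differ in just one variable. If their controls differ, they differ in two control variables. If their controls agree, they have the same value $|x|=1+Lr$. Flipping $\sigma_n$ also leads out of $Z_g$, because there are at least three controls and afterwards $|z|\ge2$. Hence all the fixed points are strict.

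$3^\circ.$ The set $Z_g$ determines every $S_{i,l,r}$, and so it determines $g$. There are $b\binom K2$ independent labellings. Each can be chosen in $b!/(L!)^R\ge(b/e)^b/L^b=(R/e)^b$ ways. This proves (6).

Take $L=K^2$ and $R=\lfloor(n-1)/(K^3+K^2)\rfloor$. The condition on $n$ then holds, and

$$Kb=\frac{K}{K+1}\,n-O(K^3),\qquad b^2\binom K2=\frac12(Kb)^2\Big(1-\frac1K\Big).$$

For fixed $K$ this gives the count in Note 1. For $K=\lceil\ln n\rceil$ we get

$$b^2\binom K2=\frac{n^2}2\big(1-O(1/\ln n)\big),\qquad \ln(R/e)=\ln n-O(\ln\ln n).$$

The theorem follows. ∎

### B. The proof of Theorem 2

$1^\circ.$ *The set $Z_\pi$ is a set of ground states.* Consider the integer-valued quadratics

$$P_1=(|z|-1)^2+(|s|+z_0-1)^2+(|x|-|y|-z_0)^2+\sum_{k<l}z_{kl}\sum_{m\ne k,l}a_m+z_0\Big(a_1+\sum_{p\ge2}y_p\Big)+U,$$

$$P_2=2|s|-\sum_js_{t(j)}x_j,\qquad P_3=\sum_{k<l}z_{kl}(a_k-1).$$

Clearly $P_1\ge0$. Its zeros with $z_0=1$ are exactly the calibrating states, and there $P_2=P_3=0$.

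At any other zero of $P_1$, exactly one $z_{kl}$ and exactly one $s_t$ equal one, $x$ vanishes outside $B_k\cup B_l$, and $|y|=|x|$. Let $i\in B_k$ and $i'\in B_l$ have position $t$. Then $P_2=2-x_i-x_{i'}\ge0$. If also $P_2=0$, then $x_i=x_{i'}=1$, and so $P_3=a_k-1\ge0$. If also $P_3=0$, the state is in the branch $(i,l)$. Conversely, all three quadratics vanish at every working state.

Let $C$ be a bound for $|P_2|$, $|P_3|$ and $|G_\pi|$ on the cube. Put $A=3C+1$ and

$$E_\pi=A^3P_1+A^2P_2+AP_3+G_\pi.$$

At a state that is neither working nor calibrating, the first nonzero quantity among $P_1,P_2,P_3$ is at least one. Its term outweighs all the later terms, so $E_\pi>0$. At the remaining states $E_\pi=G_\pi\ge0$. Thus $E_\pi\ge0$ on the cube, and its set of zeros is $Z_\pi$.

$2^\circ.$ The main point is the following statement, which needs no assumption on the sign of $H$.

**Lemma.** *If a quadratic $H$ vanishes on $Z_\pi$, then there is a single number $\lambda$ such that $H=\lambda G_\pi$ at all working states.*

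The linear function $D=|y|-|x|+z_0$ vanishes at all working and calibrating states. We may therefore subtract from $H$ the product of $D$ with any linear function. This changes neither the hypothesis nor the conclusion. The proof has four steps.

**Step 1. Removal of the products $y_py_q$.** Fix a branch and take $S=\{i'\}$. This fixes all the variables except $y$, and $H$ takes the form

$$\gamma+\sum_p\alpha_py_p+\sum_{p<q}H_{pq}y_py_q,$$

where $H_{pq}$ is the coefficient of $y_py_q$ in $H$ itself. Since $S$ is an initial segment, this expression vanishes whenever $|y|=2$. Hence $H_{pq}=u_p+u_q$ with $u_p=-\alpha_p-\gamma/2$.

The coefficient of $y_py_q$ in $D\sum_pu_py_p$ is also $u_p+u_q$. After subtracting this product we have

$$H=H^0+\sum_py_ph_p,\tag{11}$$

where $H^0$ and the $h_p$ do not depend on $y$, and the $h_p$ are affine.

**Step 2. Removal of the products $x_jy_p$, $j\notin B_1$.** Take any branch and any nonempty initial segment $S$. Then (11) vanishes for all $y$ with $|y|=|S|+1$, and $0<|y|<b+2$. Exchanging a one and a zero of $y$ shows that

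$$h_1=h_2=\dots=h_{b+2}\quad\text{at every working state of }Z_\pi.\tag{12}$$

Let $j\in B_l$ with $l\ge2$, and choose $i\in B_1$ with $t(i)\ne t(j)$. Then $\pi_i(j)\ge1$, so the branch $(i,l)$ has two nonempty initial segments that differ only in $j$. Comparing (12) for these two segments, we see that the coefficient of $x_j$ in $h_p$ does not depend on $p$. Call it $\theta_j$.

Subtract $D\sum_{j\notin B_1}\theta_jx_j$ from $H$. This creates no products $y_py_q$, so (11) and (12) hold for the new $H$. Now the $h_p$ do not depend on any $x_j$ with $j\notin B_1$.

Within a branch $(i,l)$ only $y$ and the variables of $B_l$ vary, and $l\ge2$. So each $h_p$ is constant on the branch. By (12) these constants have a common value $\eta$, which may depend on the branch. Thus on the whole branch

$$H=H^0+\eta\,(|S|+1).\tag{13}$$

**Step 3. Calibration.** At the calibrating states only $y_1$ and the $x_j$ with $j\notin B_1$ vary. By Step 2, there $H$ has the form

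$$\gamma'+\beta y_1+\sum_j\alpha'_jx_j+\sum_{j<j'}H_{jj'}x_jx_{j'},$$

where $H_{jj'}$ is the coefficient of $x_jx_{j'}$ in $H$.

The states with a single one in $x$ have $y_1=0$ and belong to $Z_\pi$. They give $\alpha'_j=-\gamma'$ for all $j\notin B_1$.

The states with two ones $j,j'$ in the same block have $y_1=1$ and also belong to $Z_\pi$. They give $H_{jj'}=\gamma'-\beta$.

Put $\lambda=\beta-\gamma'$. Then $H_{jj'}=-\lambda$ for every pair inside any of the blocks $B_2,\dots,B_K$.

**Step 4. Conclusion.** By (13) and Step 3, on the branch $(i,l)$ the function $H$ equals $-\lambda\binom{|S|}2$ plus an affine function of the indicator vector of $S$. By (8), the difference $H-\lambda G_\pi$ is therefore an affine function of this vector.

The difference vanishes at the $b$ nonempty initial segments. Their indicator vectors affinely span the space $\{x_{i'}=1\}\subset\mathbb R^{B_l}$, since consecutive ones differ by the coordinate vectors of the elements $j\ne i'$. Hence the difference vanishes on the whole branch. The number $\lambda$ is the same for all branches, and the Lemma is proved.

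$3^\circ.$ *Passage to a facet.* The quadratics that are nonnegative on the cube form a polyhedral cone. It contains no line, because a reduced polynomial is determined by its values on the cube. So $E_\pi$ is a finite sum of quadratics lying on extreme rays of this cone. Each summand vanishes on $Z_\pi$.

Since $b\ge3$, there is a working state $v^*$ with $G_\pi(v^*)>0$. For example, take $S=\{i',j\}$ with $\pi_i(j)=2$. At least one summand $H$ is positive at $v^*$. By the Lemma, $H=\lambda G_\pi$ at all working states, and $\lambda>0$. The working states at which $H$ vanishes are therefore exactly those of $Z_\pi$.

The set of zeros of $H$ is rigid. Indeed, let $H'$ be a quadratic with the same set of minima, shifted so that its minimum is zero. Then $H-\varepsilon H'\ge0$ on the cube for small $\varepsilon>0$. Since $H$ lies on an extreme ray, $H'$ is a positive multiple of $H$.

$4^\circ.$ The set of working states does not depend on $\pi$. Those of them that lie in $Z_\pi$ list all the initial segments, and so they determine $\pi$. Different $\pi$ thus give different rigid sets. There are $b\binom K2$ branches, with $(b-1)!$ choices for each, and this proves (9).

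Take $K=\lceil\ln n\rceil$ and $b=\big\lfloor\big(n-4-\binom K2\big)/(K+2)\big\rfloor$. Then

$$Kb=n\big(1-O(1/\ln n)\big),\qquad \ln\big((b-1)!\big)=b\big(\ln n-O(\ln\ln n)\big).$$

Substitution in (9) completes the proof. ∎

### C. The proof of Theorem 3

$1^\circ.$ Let $Z=Z(\mathbf J)$ and $d=\binom n2$. Choose $\vec\sigma^{(1)},\dots,\vec\sigma^{(d+1)}\in Z$, with repetitions allowed, whose points $(\sigma_i\sigma_j)_{i<j}$ span the affine hull of all such points of $Z$. Put

$$M_{ij}=\sum_{t=1}^{d+1}\sigma^{(t)}_i\sigma^{(t)}_j.$$

We claim that $\mathbf M$ determines $Z$. Suppose that $Z'=Z(\mathbf J')$ yields the same matrix, and let $F'$ be the functional of $\mathbf J'$. Then

$$\sum_tF'(\vec\sigma^{(t)})=\sum_{i\neq j}J'_{ij}M_{ij}=(d+1)\max F'.$$

So every $\vec\sigma^{(t)}$ maximizes $F'$. Since $F'$ is linear in the point $(\sigma_i\sigma_j)_{i<j}$, it takes the same value on all of $Z$. Thus $Z\subseteq Z'$, and by symmetry $Z=Z'$.

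$2^\circ.$ The matrix $\mathbf M$ has integer entries and diagonal $d+1$, and it is positive semidefinite. Perturb its off-diagonal entries symmetrically by numbers from $(-\frac12,\frac12)$, and add $n$ to its diagonal. The result is positive definite, with diagonal $d+1+n\le n^2$.

For different $\mathbf M$ the perturbed entries fill disjoint unit cubes of $\mathbb R^d$. Hence

$$N(n)\le n^{2d}\,V_n,\tag{14}$$

where $V_n$ is the volume of the set of positive definite $n\times n$ matrices with unit diagonal.

$3^\circ.$ Let $\mathbf C$ be such a matrix of order $k$. A new column $\vec c$ extends it to such a matrix of order $k+1$ exactly when $\vec c^{\,T}\mathbf C^{-1}\vec c<1$. This ellipsoid has volume $\omega_k\sqrt{\det\mathbf C}$, where $\omega_k\le(2\pi e/k)^{k/2}$ is the volume of the unit ball. By Hadamard's inequality, $\det\mathbf C\le1$. Therefore

$$\ln V_n\le\sum_{k=1}^{n-1}\frac k2\ln\frac{2\pi e}k=-\frac14n^2\ln n+O(n^2).$$

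Together with (14), this proves the theorem. ∎

## REFERENCES

1. L. B. Litinskii, *Fixed points of Hopfield type neural networks*, arXiv:cond-mat/9906197 (1999).
2. M. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer (1997).
3. G. M. Ziegler, *Lectures on 0/1-polytopes*, in Polytopes: Combinatorics and Computation, DMV Seminar **29**, Birkhäuser (2000).
4. T. Fleiner, V. Kaibel and G. Rote, *Upper bounds on the maximal number of facets of 0/1-polytopes*, European J. Combin. **21**, 121 (2000).
5. I. Bárány and A. Pór, *On 0-1 polytopes with many facets*, Adv. Math. **161**, 209 (2001).
6. F. Castillo and L. Ferroni, *Almost factorial many facets for 0/1-polytopes*, arXiv:2608.27247 (2026).
7. J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in Combinatorial Structures and Their Applications, Gordon and Breach (1970).
8. L. Lovász, *Submodular functions and convexity*, in Mathematical Programming: The State of the Art, Springer (1983).
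9. D. Avis, L. Devroye and A. Deza, *On the volumes of the elliptope, metric polytope, and cut polytope*, arXiv:2604.16735 (2026).
10. I. Pitowsky, *Correlation polytopes: their geometry and complexity*, Math. Programming **50**, 395 (1991).
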